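\documentclass[10pt]{scrartcl}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\pr}{pr}

\begin{document}

\title{Euclidean Metrification of the Dynamic Time Warping Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jain turned the dynamic time warping (dtw) distance into a warping-invariant semi-metric $\delta^*$, which still violates the triangle inequality. For real-valued time series of condensed length at most $n$, we construct a warping-invariant metric that comes from a Hilbert space norm and agrees with $\delta^*$ up to a factor $O(\sqrt{n\log n})$. No metric of any kind achieves a factor below $\sqrt n$. The bound does not depend on the number of time series or on the range and precision of their values. For each power $(\delta^*)^\alpha$ with $0<\alpha<1$, a single such metric attains the optimal order $n^{\alpha/2}$ for all $n$.
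\end{abstract}

\begin{small}
\tableofcontents
\end{small}

\section{Introduction}

Many methods of data analysis presuppose an inner product. The dynamic time warping (dtw) distance \cite{Sakoe1978} does not even provide a metric. Jain \cite{Jain2018,Jain2019} repaired one of its defects. He showed that collapsing consecutive replicates before applying the dtw-distance gives a warping-invariant semi-metric $\delta^*$. The triangle inequality remains false for $\delta^*$.

The size of this failure is understood. For time series of length $n$, the triangle inequality holds up to a factor of order $\sqrt n$ \cite{Lemire2009,Buchin2021}. The same is true along chains, so the metric closure approximates the dtw-distance within such a factor \cite{Conradi2023}. Neither this closure nor the alternative distances of \cite{Marteau2009,Tralie2022,Krivosija2025} come with an inner product.

Alignment kernels \cite{Cuturi2007,Wu2018} do provide inner products, but no two-sided multiplicative comparison with the dtw-distance. The hashing scheme of Driemel and Silvestri \cite{Driemel2017} has a guarantee that is linear in $n$ and concerns one prescribed distance scale. For a data set of $N$ time series, Bourgain's theorem \cite{Bourgain1985} applied to the metric closure gives a Euclidean representation with distortion $O(\sqrt n\log N)$. We know of no published bound for the whole space that depends on $n$ alone.

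This article proves such a bound and shows that it is close to the best possible.

\medskip\noindent
\emph{1. We replace the semi-metric by a Euclidean metric with distortion $O(\sqrt{n\log n})$.}

The metric is warping-invariant and is defined on all time series of condensed length at most $n$. Every metric has distortion at least $\sqrt n$. Thus an inner product costs at most a factor $O(\sqrt{\log n})$ more than the triangle inequality alone.

\medskip\noindent
\emph{2. We determine the optimal order of distortion for every power $(\delta^*)^\alpha$ with $0<\alpha<1$.}

The order is $n^{\alpha/2}$. Here no logarithm is lost, and the Euclidean metric does not depend on $n$.

\medskip\noindent
\emph{3. We extend the first result to dtw-distances with other exponents.}

For every $1\le p<\infty$, the least Euclidean distortion of the $\ell_p$-version of $\delta^*$ is $n^{\max(1/2,1/p)}$ up to a factor $O(\sqrt{\log n})$.

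\medskip

Section \ref{sec:results} states the results and explains the approach. Section \ref{sec:limits} proves the lower bounds. Section \ref{sec:theory} contains the constructions and their analysis. Section \ref{sec:conclusion} lists what remains open.

\section{Results}\label{sec:results}

We fix the terminology first and then describe the main steps.

\subsection{The DTW-Distance and its Quotient}

A \emph{time series} is a non-empty word $x=(x_1,\dots,x_m)$ with real \emph{letters}. The set of all time series is $\T$. A \emph{step} is a pair of consecutive letters, and its \emph{size} is their absolute difference. An \emph{expansion} of $x$ repeats some of its letters in place. The \emph{condensed form} $x^*$ keeps one letter from each run of equal letters.

A \emph{warping path} between time series of lengths $m$ and $m'$ is a sequence of index pairs from $(1,1)$ to $(m,m')$ with increments in $\{(1,0),(0,1),(1,1)\}$. It expands both time series to a common length below $m+m'$. For $1\le p\le\infty$, let $\delta_p(x,y)$ be the least $\ell_p$-distance between two such expansions. Then $\delta=\delta_2$ is the dtw-distance. We write
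\[
\delta_p^*(x,y)=\delta_p(x^*,y^*),\qquad \delta^*=\delta_2^*.
\]
Let $\T^*$ be the quotient of $\T$ that identifies time series with equal condensed forms. The main theorem of \cite{Jain2018} states that $\delta^*$ is the quotient distance induced by $\delta$ and is a semi-metric on $\T^*$.

Let $\T_n$ be the set of time series whose condensed form has at most $n$ letters, and let $\T_n^*$ be its image in $\T^*$. A map on $\T$ is \emph{warping-invariant} if it takes the same value at $x$ and $x^*$. We identify distances on $\T^*$ with their warping-invariant extensions to $\T$.

The distance $\delta_\infty$ is the discrete Fr\'echet distance \cite{Eiter1994}. It is a warping-invariant pseudo-metric. Its value on two concatenations is at most its largest value on corresponding parts. Comparing norms gives
\begin{equation}\label{eq:frechet}
\delta_\infty\le\delta_p^*\le(2n)^{1/p}\,\delta_\infty\qquad\text{on }\T_n .
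\end{equation}

\subsection{Euclidean Metrics and Distortion}

A metric $d$ is \emph{Euclidean} if $d(x,y)=\norm{\Phi(x)-\Phi(y)}$ for a map $\Phi$ into a Hilbert space, possibly of infinite dimension. It approximates a distance $\rho$ with \emph{distortion} $D$ if $\rho/D\le d\le\rho$.

By \eqref{eq:frechet}, the metric $\delta_\infty$ approximates $\delta^*$ with distortion $\sqrt{2n}$. However, $(\T_n^*,\delta_\infty)$ contains small balls of $\ell_\infty^n$, whose Euclidean distortion is $\sqrt n$. Embedding $\delta_\infty$ and multiplying the two distortions therefore cannot give a bound below order $n$. We avoid this double loss by placing a Euclidean metric between $\delta_\infty$ and $\delta^*$, up to a logarithmic factor.

\subsection{Approach and Results}

Throughout, $c$ and $C$ in estimates denote positive absolute constants. The main result is the following.

\paragraph*{Theorem \ref{thm:main}:}
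\emph{For every $n\ge2$ there is a Euclidean metric $d$ on $\T_n^*$ with}
\[
\frac{c\,\delta^*}{\sqrt{2n\log n}}\;\le\;\frac{c\,\delta_\infty}{\sqrt{\log n}}\;\le\;d\;\le\;\delta^* .
\]
\emph{Every metric that approximates $\delta^*$ on $\T_n^*$ has distortion at least $\sqrt n$.}

\medskip

We round a time series at random and represent it by the square root of the resulting probability law. Random rounding of curves to a grid is the idea behind \cite{Driemel2017}. We need a rounding whose law is warping-invariant and also Lipschitz in the Hellinger distance. To obtain it, we toss one independent coin for each oscillation of the curve between two grid lines. The oscillations are those of rainflow counting \cite{Rychlik1987}, or equivalently of persistence pairing \cite{Edelsbrunner2002}. This settles a single scale. Assouad's summation over scales \cite{Assouad1983} then gives the second result.

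\paragraph*{Theorem \ref{thm:snowflake}:}
\emph{For $0<\alpha<1$ there is a Euclidean metric $d_\alpha$ on $\T^*$ with}
\[
c\sqrt{\alpha(1-\alpha)}\;\delta_\infty^\alpha\le d_\alpha\le(\delta^*)^\alpha .
\]
\emph{Its distortion on $\T_n^*$ is $O_\alpha(n^{\alpha/2})$, and no metric has distortion below $n^{\alpha/2}$.}

\medskip

For $\alpha=1$ the sum diverges, because a tall peak influences the rounding at every small scale. Controlling such sums is also the main issue in embeddings of flat tori \cite{Agarwal2020} and persistence diagrams \cite{Bate2022,Mitra2024}. We cut the time series at its tall peaks, so that small scales forget their heights. This operation is discontinuous when two peaks have nearly equal heights. We resolve such ties with a \emph{proxy height}, which transfers the dependence on a peak to a nearby smaller oscillation. As a result, each letter matters at only $O(\log n)$ dyadic scales.

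\section{Limits of Metrification}\label{sec:limits}

A letter can be replaced by many nearly equal letters at negligible cost. This forces every approximating metric to be sensitive to each single letter. The argument below adapts the replication examples for the weak triangle inequality \cite{Lemire2009} to condensed forms. Its second half is Enflo's averaging over signs \cite{Enflo1969}.

\begin{proposition}\label{prop:limits}
Let $1\le p<\infty$ and $0<\alpha\le1$. Suppose that a metric $d$ approximates $(\delta_p^*)^\alpha$ on $\T_n^*$ with distortion $D$. Then $D\ge n^{\alpha/p}$. If $\alpha=1$ and $d$ is Euclidean, then also $D\ge\sqrt{n/2}$.
\end{proposition}

\begin{proof}
Let $1\le k\le n$ and $l=n-k+1$. Take $x\in\R^k$ with $|x_j-j|<1/4$ for all $j$. Obtain $y$ by adding $s$ to $x_i$, where $0<|s|<1/4$. Obtain $y^\eta$ from $y$ by replacing $y_i$ with $y_i,y_i+\eta,\dots,y_i+(l-1)\eta$.

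For small $\eta>0$, the time series $y^\eta$ is condensed and has length $n$. Each of its $l$ new letters has distance at least $|s|-l\eta$ from every letter of $x$. Moreover, $\delta_p^*(y,y^\eta)\to0$ as $\eta\to0$. The triangle inequality for $d$ gives
\begin{equation}\label{eq:single}
d(x,y)\ge(l^{1/p}|s|)^\alpha/D .
\end{equation}
Since $d(x,y)\le|s|^\alpha$, the choice $k=1$ proves the first claim.

For the second claim let $k=\lceil n/2\rceil$, so that $k\le l$. The map $\Phi$ that induces $d$ is Lipschitz on the open set of admissible $x$. By Rademacher's theorem for Hilbert space valued maps, it is differentiable at one such $x$. Averaging over independent signs and using \eqref{eq:single}, we find
\[
k\,l^{2/p}/D^2\le\sum_i\norm{\partial_i\Phi(x)}^2
=\mathbb E\,\Bigl\lVert\sum_i\pm\partial_i\Phi(x)\Bigr\rVert^2\le k^{2/p}.
\]
Hence $D^2\ge k$.
\end{proof}

\section{Euclidean Metrification of DTW-Spaces}\label{sec:theory}

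Sections \ref{sub:hellinger}--\ref{sub:rounding} develop the random rounding. Section \ref{sub:one} applies it at a single scale and proves Theorem \ref{thm:snowflake}. Section \ref{sub:sketch} modifies the construction so that it can be summed over all scales. Sections \ref{sub:upper} and \ref{sub:lower} bound the resulting map from above and below, and Section \ref{sub:main} deduces the main theorem.

\begin{notation}
We write $[m]=\{1,\dots,m\}$. For indices $i,j$ in either order, $[i,j]$ is the set of indices between them, including both. The oscillation $\osc_I x$ is $\max_I x-\min_I x$. Logarithms are natural. Sets of scales $r>0$ are measured by $dr/r$.
\end{notation}

\subsection{Coins and Readings}\label{sub:hellinger}

For laws $P,P'$ on a countable set, let $H(P,P')=\norm{\sqrt P-\sqrt{P'}}$ be the Hellinger distance. For random objects, $H$ refers to their laws. We have $H\le\sqrt2$, with equality if the supports are disjoint. By the Cauchy--Schwarz inequality, applying the same function to both outcomes does not increase $H$.

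Suppose that $a$ is drawn from $P$ or $P'$, and then a second outcome from $L_a$ or $L'_a$. Expanding the inner product shows that the joint laws have squared distance
\begin{equation}\label{eq:chain}
H(P,P')^2+\sum_a\sqrt{P(a)P'(a)}\;H(L_a,L'_a)^2 .
\end{equation}
In particular, $H^2$ is subadditive over independent components.

A \emph{coin with parameter} $\omega\in\R$ succeeds with probability $\sin^2(\pi\bar\omega/2)$, where $\bar\omega$ is the point of $[0,1]$ closest to $\omega$. Two coins satisfy $H\le\frac\pi2|\bar\omega-\bar\omega'|$.

A \emph{reading} of $a\in\R$ at mesh $r$ is a random integer $k$ with $|a/r-k|<1$, taken with probability $\cos^2(\frac\pi2(a/r-k))$. Readings of $a$ and $a'$ have a common outcome only if $|a-a'|<2r$. All coins and readings below use independent randomness.

\begin{lemma}\label{lem:reading}
Let $\beta=|a-a'|/r$. The readings of $a$ and $a'$ at mesh $r$ satisfy
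\[
\tfrac12\min(1,\beta)\le H\le\tfrac\pi2\beta .
\]
The lower bound remains true if one reading is replaced by a blank symbol with some probability, independently of its value.
\end{lemma}

\begin{proof}
As a function of $a/r$, the square root of the law moves along circular arcs at speed $\pi/2$. This gives the upper bound.

If $a/r$ and $a'/r$ lie between the same consecutive integers, the inner product of the square roots is $\cos(\pi\beta/2)$. Otherwise there is at most one common outcome, and it has distance at least $\beta/2$ from one of the two points. In both cases the inner product is at most $\cos(\frac\pi4\min(1,\beta))$. Blanks can only decrease it. Hence $H\ge2\sin(\frac\pi8\min(1,\beta))\ge\frac12\min(1,\beta)$.
\end{proof}

Upper bounds by $\delta^*$ will come from the following observation.

\begin{lemma}\label{lem:transfer}
Let $\Phi$ be warping-invariant and $L$-Lipschitz on the Euclidean space $\R^m$ for each $m\le2n$. Then $\norm{\Phi(x)-\Phi(y)}\le L\delta^*(x,y)$ on $\T_n$.
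\end{lemma}

\begin{proof}
Apply the hypothesis to the expansions of $x^*$ and $y^*$ along an optimal warping path.
\end{proof}

\subsection{Peaks, Valleys, and Windows}

This section describes the extrema that are visible at a given threshold. They are closely related to the signatures of Driemel, Krivo\v sija, and Sohler \cite{Driemel2016}.

A \emph{strand} is a time series $(z_1,\dots,z_m)$ with two \emph{pads} $z_0,z_{m+1}\in\{-\infty,+\infty\}$. Unless stated otherwise, a time series has left pad $-\infty$ and right pad $+\infty$.

Let $t>0$ and $i\in[m]$. Let $W$ be the largest interval of indices containing $i$ on which $z\ge z_i-t$. We call $i$ a \emph{$t$-peak} if $z_i=\max_Wz$. In this case $W\subseteq[m]$ is a \emph{peak window} with \emph{height} $z_i$ and \emph{top} $i$. Equivalently, $i$ is a $t$-peak if and only if
\begin{equation}\label{eq:prom}
t<\min\bigl\{z_i-\min\nolimits_{[i,j]}z\;:\;z_j>z_i\bigr\},
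\end{equation}
where $j$ may be a pad and $\min\emptyset=\infty$.

The $t$-peaks and peak windows of $-z$ are the \emph{$t$-valleys} and \emph{valley windows} of $z$. The height of a valley window is the minimum of $z$ on it. A \emph{$t$-extremum} is a $t$-peak or a $t$-valley. If the letters are distinct, no index is both a peak and a valley. We then define the \emph{prominence} $\pr(i)$ as the supremum of all $t$ for which $i$ is a $t$-extremum, or as zero if there are none. With the default pads it is finite.

\begin{lemma}\label{lem:windows}
Fix a strand $z$ and a threshold $t$.
\begin{enumerate}[(a)]
\item Distinct peak windows are disjoint. An interval $W\subseteq[m]$ is a peak window if and only if $\osc_Wz\le t$ and both neighbors of $W$ lie more than $t$ below some letter of $W$.
\item If a peak window of height $A$ meets a valley window of height $V$, then $A-V>t$.
\item If the letters are distinct, then $\osc_{[e,e']}z>t$ for any two $t$-extrema $e\ne e'$.
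\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that the windows of peaks $i,j$ meet and $z_i\ge z_j$. Then the window of $i$ lies in that of $j$. Thus $z_i=z_j$, and the windows agree. The characterization restates the definition for a maximal letter of $W$.

(b) If $A\le V+t$, then the peak window and its neighbors lie in the valley window. But these neighbors are below $A-t\le V$.

(c) Otherwise $e'$ lies in the window of $e$. This contradicts (a) if both have the same type, and (b) if they do not.
\end{proof}

\subsection{Random Rounding of Strands}\label{sub:rounding}

We describe the rounding for mesh $1$. Other meshes are obtained by scaling.

An \emph{arc} is a word $\gamma$ with letters in a band $[q,q+1]$, $q\in\Z$, whose first and last letters are integers. Put $\iota(\gamma)=1$ if these two letters differ and $\iota(\gamma)=0$ otherwise. For $q\le\alpha<\beta\le q+1$, let $N_\gamma(\alpha,\beta)$ count the passages of $\gamma$ between $[q,\alpha]$ and $[\beta,q+1]$ in either direction. We reduce arcs by three rules.
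\begin{enumerate}[(R1)]
\item Delete an interior letter that lies weakly between its neighbors.
\item If consecutive letters $a,b,b',a'$ satisfy $a\le b'\le b\le a'$ or $a\ge b'\ge b\ge a'$, delete $b,b'$ and record the closed interval between them.
\item If the word begins or ends with $(a,b,a)$, replace this part by $(a)$ and record the closed interval between $a$ and $b$.
\end{enumerate}

\begin{lemma}\label{lem:cycles}
Every arc $\gamma$ can be reduced to at most two letters. The multiset $\mathcal C(\gamma)$ of non-degenerate recorded intervals satisfies
\begin{equation}\label{eq:crossings}
N_\gamma(\alpha,\beta)=\iota(\gamma)+2\,\#\{I\in\mathcal C(\gamma):I\supseteq[\alpha,\beta]\}
\end{equation}
and is determined by this identity. If $\gamma$ is split at an integer letter into arcs $\gamma',\gamma''$ that share this letter, then $\mathcal C(\gamma)$ consists of $\mathcal C(\gamma')$, $\mathcal C(\gamma'')$, and $\iota(\gamma')\iota(\gamma'')$ copies of $[q,q+1]$.
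\end{lemma}

\begin{proof}
Suppose that there are at least three letters and (R1) does not apply. Then the steps alternate in direction. A step of least size permits (R2) if it is interior. It permits (R3) if it is the first or last step, because the end letters lie on the boundary of the band.

Rule (R1) preserves $N_\gamma(\alpha,\beta)$. The other rules lower it by two if the recorded interval contains $[\alpha,\beta]$, and preserve it otherwise. This proves \eqref{eq:crossings}. If two different multisets satisfied the identity, we could cancel their common members and obtain a contradiction at a maximal remaining interval.

The last claim follows from $N_\gamma=N_{\gamma'}+N_{\gamma''}$ and $\iota(\gamma')+\iota(\gamma'')=\iota(\gamma)+2\iota(\gamma')\iota(\gamma'')$.
\end{proof}

To round an arc, toss a coin with parameter $2|I|-1$ for each $I\in\mathcal C(\gamma)$. If $k$ coins succeed, output the alternating walk on $\{q,q+1\}$ that starts where $\gamma$ starts and makes $\iota(\gamma)+2k$ steps.

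The \emph{curve} of a strand $z$ visits $z_0,z_1,\dots,z_{m+1}$ along straight segments and rays. Split it into arcs at a locally finite set of integer-valued points, round the arcs independently, and join the results. This gives a two-sided infinite walk with monotone ends. We consider such walks up to a shift of the index, so there are countably many. We denote the result at mesh $g$ by $Z_g(z)$.

The coin of a full band always succeeds. By Lemma \ref{lem:cycles}, refining the splitting therefore does not change the law. By \eqref{eq:crossings}, neither does inserting a letter weakly between its neighbors. So the law of $Z_g(z)$ depends only on the curve. In particular, it is warping-invariant.

\begin{lemma}\label{lem:rounding}
The rounding has the following properties.
\begin{enumerate}[(a)]
\item Strands $z,z'$ of the same length $m$ and with the same pads satisfy
\[
H(Z_g(z),Z_g(z'))^2\le\frac{2\pi^2}{g^2}\sum_{e\in S}(z_e-z'_e)^2
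\]
with $S=[m]$. If $z'$ is sufficiently close to $z$, then $S$ can be chosen as a set of $(g/3)$-extrema of $z$ with $\osc_{[e,e']}z>g/3$ for all distinct $e,e'\in S$.
\item Suppose that part of the curve runs from $a$ to $b$ and stays between these values, where $0<|a-b|\le g/3$. Replacing this part by a straight segment does not change the law.
\item Let $z,z'$ be strands whose steps have size at most $\sigma$. Suppose that their first letters differ by at most $\lambda$, and so do their last letters. If $Z_g(z)$ and $Z_g(z')$ have a common outcome, then $\delta_\infty(z,z')\le2(\lambda+\sigma+3g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g=1$.

(a) A \emph{cell} is a connected component of the set of vectors in $\R^m$ with distinct non-integer letters. The closed cells are convex and form a locally finite cover of $\R^m$. At one point of a cell, split the curve at all integer crossings and reduce the arcs. The rules involve only weak inequalities, so the same reductions are valid on the whole closed cell.

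On this closed cell, the output is thus a fixed function of the coins. Each end of a recorded interval is a fixed integer or a fixed letter, and each letter occurs at most once. A coin whose interval changes from $I$ to $I'$ contributes at most $\pi^2(|I|-|I'|)^2$ to $H^2$. This proves the bound with $S=[m]$ within a closed cell. Subdividing the segment from $z$ to $z'$ proves it in general.

The rules preserve the property that the original curve between two consecutive surviving letters stays between their values. Suppose that a letter of the strand is an end of a recorded interval $I$. When it is deleted, both of its current neighbors lie on the same side of it, at distance at least $|I|$. In the open cell it is therefore a $\theta$-extremum for all $\theta<|I|$.

Now let $z'$ be so close to $z$ that both lie in one closed cell and $\max_e|z_e-z'_e|\le1/12$. Intervals of length at most $1/3$ at $z$ have coins that fail for both strands. We may thus take for $S$ the letters that are ends of the other intervals. Choose $\theta>1/3$ below the lengths of all these intervals. At points of the open cell near $z$, the members of $S$ are $\theta$-extrema. Their pairwise oscillations exceed $\theta$ by Lemma \ref{lem:windows}(c). Passing to the limit and using \eqref{eq:prom} gives both properties at $z$ with threshold $1/3$.

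(b) Insert $a$ and $b$ as letters. By the continuity from (a), we may assume that the intermediate letters lie strictly between $a$ and $b$. Move them linearly to a monotone arrangement in this open interval. None of them is ever a $(1/3)$-extremum, since its window would contain both $a$ and $b$. By (a), the law is locally constant during the motion.

(c) Let $w$ be the common outcome. It determines the pads. Extend $z$ by the nearest integer on each of its two rays. The rounding of this finite part is a factor $w_z$ of $w$, and $w$ is monotone before and after it. Adding the two integers and the splitting points changes $z$ by at most $\sigma+1$ in $\delta_\infty$. Each arc is rounded within its band. Hence $\delta_\infty(z,w_z)\le\sigma+2$, and likewise for $z'$.

The smallest factor of $w$ that contains $w_z$ and $w_{z'}$ extends each of them by monotone runs of range at most $\lambda+1$. It is therefore within $\lambda+1$ of both. The triangle inequality completes the proof.
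\end{proof}

\subsection{A Single Scale}\label{sub:one}

Rounding a curve forgets where its letters are. We retain enough of this information by cutting at large steps. To \emph{cut an upward step} means to separate the strand there, giving the left part the right pad $+\infty$ and the right part the left pad $-\infty$. For a downward step the signs are reversed. The \emph{step coin} of a step of size $s$ has parameter $s/g-1$. Thus steps of size at most $g$ are never cut, and steps of size at least $2g$ always are.

Let $P^g_x$ be the law of the following output. Cut all steps of $x$ whose coins succeed. For each resulting strand in temporal order, report its rounding $Z_g$ and readings of its first and last letters at mesh $g$.

\begin{proposition}\label{prop:one}
The law $P^g_x$ is warping-invariant, and $H(P^g_x,P^g_y)\le6\,\delta^*(x,y)/g$ for all $x,y\in\T$. If $\delta_\infty(x,y)>14g$, then the two laws have disjoint supports.
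\end{proposition}

\begin{proof}
Steps of size zero are never cut, so the law is warping-invariant. Let $x,y\in\R^m$ be close. Then every step that can be cut in both has the same direction in both. By \eqref{eq:chain}, the step coins, roundings, and readings together give
\[
H^2\le\bigl(\pi^2+2\pi^2+\tfrac12\pi^2\bigr)\norm{x-y}^2/g^2\le36\norm{x-y}^2/g^2 .
\]
This local bound holds globally by subdividing segments, and Lemma \ref{lem:transfer} applies. If the laws share an outcome, Lemma \ref{lem:rounding}(c) applies to corresponding strands with $\lambda=\sigma=2g$. It gives $\delta_\infty(x,y)\le14g$.
\end{proof}

\begin{theorem}\label{thm:snowflake}
For $0<\alpha<1$ there is a Euclidean metric $d_\alpha$ on $\T^*$ with
\[
c\sqrt{\alpha(1-\alpha)}\;\delta_\infty^\alpha\le d_\alpha\le(\delta^*)^\alpha .
\]
Its distortion on $\T_n^*$ is $O_\alpha(n^{\alpha/2})$, and no metric has distortion below $n^{\alpha/2}$.
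\end{theorem}

\begin{proof}
Let $\Psi(x)$ be the orthogonal sum of $g^\alpha\bigl(\sqrt{P_x^g}-\sqrt{P_{(0)}^g}\bigr)$ over all $g=2^k$, $k\in\Z$. With $s=\delta^*(x,y)$, Proposition \ref{prop:one} gives
\[
\norm{\Psi(x)-\Psi(y)}^2\le\sum_g g^{2\alpha}\min(2,36s^2/g^2)\le\frac{C\,s^{2\alpha}}{\alpha(1-\alpha)} .
\]
The case $y=(0)$ shows that $\Psi(x)$ has finite norm. If $\varepsilon=\delta_\infty(x,y)>0$, the scale with $\varepsilon/28\le g<\varepsilon/14$ contributes $2g^{2\alpha}$. Normalizing $\Psi$ proves the inequalities. The claims about distortion follow from \eqref{eq:frechet} and Proposition \ref{prop:limits}.
\end{proof}

\subsection{Proxy Heights and Sketches}\label{sub:sketch}

From now on, $n\ge2$ is fixed and all time series have length $m\le2n$. The construction has two parameters, a \emph{level} $r>0$ and a \emph{slope} $K\in[2,3]$. We set
\[
Q=10^6n^2,\qquad t=Qr,\qquad g=9r .
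\]
Windows at level $r$ refer to the threshold $t$. A step is \emph{long} if its size exceeds $t$. We give definitions and arguments for peak windows. Valley windows are treated by applying them to $-x$, with negated pads.

Let $W$ be a peak window of $x$ with height $A$ and top $i$. For every index $j$ with $x_j>-\infty$, the \emph{descent} and \emph{ascent} on the way from $i$ to $j$ are
\[
h_j=A-\min\nolimits_{[i,j]}x,\qquad u_j=x_j-\min\nolimits_{[i,j]}x .
\]
Thus $W=\{j:h_j\le t\}$. The window is \emph{contested} if some $j$ has $h_j\le2t$ and $u_j>t$. Its \emph{proxy height} at $s>0$ is
\begin{equation}\label{eq:proxy}
f(s)=\max_{j\in W}\bigl(x_j+K\min(u_j,s)\bigr).
\end{equation}
The function $f$ is non-decreasing, and $A\le f(s)\le A+Ks$. Finally, the \emph{margin} of $x$ is
\[
\mu_r(x)=\min\bigl\{|x_i-x_j-\lambda t|:\ i,j\in[m],\ \lambda\in\{1,2\}\bigr\}.
\]

\begin{lemma}\label{lem:margin}
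\begin{enumerate}[(a)]
\item Neither $f$ nor the property of being contested depends on the choice of the top.
\item If $y\in\R^m$ and $2\max_i|x_i-y_i|<\mu_r(x)$, then $x$ and $y$ have the same windows, contested windows, long steps, and steps with size in $(t,2t]$.
\item The levels with $\mu_r(x)\le2001\,r$ have measure at most $1/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $i,i'$ be tops. Since $[i,j]\subseteq[i,i']\cup[i',j]$, the term of $j$ in \eqref{eq:proxy} for the top $i$ is at most the larger of the terms of $i$ and $j$ for the top $i'$. By symmetry, $f$ is the same for both. An index $j$ that makes $W$ contested lies outside $W$. For such $j$, the minimum over $[i,j]$ is attained on $[i,j]\setminus W$, which does not depend on $i$.

(b) The comparisons $x_i-x_j>t$ and $x_i-x_j>2t$ have the same truth values for $y$. By Lemma \ref{lem:windows}(a) and the proof of (a), they determine all the listed objects.

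(c) A positive difference $s=x_i-x_j$ and a value of $\lambda$ contribute the levels between $s/(\lambda Q+2001)$ and $s/(\lambda Q-2001)$. There are at most $m^2\le4n^2$ such intervals, each of measure at most $6003/Q$.
\end{proof}

Suppose that $\mu_r(x)>0$. The \emph{sketch} of $x$ is a random object with three independent parts.

\begin{enumerate}[(S1)]
\item For each step with size in $(t,2t]$, in temporal order, report readings of its two letters at mesh $r$.

\item For each peak window in temporal order, and then for each valley window, toss a coin with parameter $(f(t)-f(r))/r$. If the coin succeeds or the window is contested, report a reading of $f(r)$ at mesh $r$. Otherwise report a blank.

\item For each window, toss a coin with parameter $(f(2r)-f(r))/r$.
\begin{itemize}
\item On success, \emph{clip} the window. Put $B=f(2r)-2Kr$ and give the value $B$ to all its letters with $x_j\ge B$. We call these letters \emph{clipped}.
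\item On failure, \emph{cut} the window. Duplicate one top, separate the strand between the copies, and use $+\infty$ for both new pads.
\end{itemize}
For valley windows these operations are mirrored. In addition, cut each step whose step coin succeeds, using its size and direction in the original $x$.

Report the roundings $Z_g$ of the resulting strands in temporal order, with a label for each cut. A cut window is labeled by its type and its rank among the windows of that type. A long step is labeled ``long''. Any other cut step is labeled by readings of its two original letters at mesh $r$.
\end{enumerate}

Since $A-6r\le B\le A$, clipping moves a letter by at most $6r$. Lemma \ref{lem:windows}(a) and (b) imply the following \emph{separation property}: a letter of a window that lies within $t/2$ of its height is not clipped or duplicated by any other window. In particular, the operations in (S3) do not conflict.

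Let $P_x^{r,K}$ be the law of the sketch. We define
\[
\Phi_{r,K}(x)=\min(r,\mu_r(x))\sqrt{P_x^{r,K}}\in\ell_2,
\]
with value zero if $\mu_r(x)=0$.

\begin{lemma}\label{lem:continuous}
The map $\Phi_{r,K}$ is well-defined, warping-invariant, and continuous on $\R^m$.
\end{lemma}

\begin{proof}
We show that the choice of a top in (S3) does not affect the law. Condition on the window coins and step coins, and let $W$ be a cut peak window. If two tops were separated by a letter at most $A-2r$, then $f(s)=A+Ks$ for $s\le2r$, and $W$ would be clipped with certainty. So all tops lie in one maximal interval $I\subseteq W$ on which $x>A-2r$. No step within $I$ is cut. By separation, no other window acts on $I$.

Consider the left neighbor of $I$. If it is a pad, or if the step into $I$ is cut, the curve of the strand enters $I$ from $-\infty$. Otherwise the neighbor has a value in $(A-20r,A-2r]$ and is unchanged, again by separation. In each case the curve passes $A-2r$, stays in $[A-2r,A]$ up to the chosen top, and leaves to $+\infty$. By Lemma \ref{lem:rounding}(b), this part can be straightened. The result does not depend on the top. The same argument applies on the right.

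Duplicating a letter preserves the margin, the order and status of the windows, their proxy heights, the non-zero steps, and the curves of the strands. This gives warping-invariance.

Continuity is clear where the margin vanishes. Elsewhere, let $y\to x$. By Lemma \ref{lem:margin}(b), the windows and step classes are eventually those of $x$. Along a subsequence the chosen tops of $y$ are constant, and they are tops of $x$. All coin parameters and letters converge. Steps that can be cut in $x$ keep their directions. Lemmas \ref{lem:reading} and \ref{lem:rounding}(a) now give convergence of the laws.
\end{proof}

\subsection{The Upper Bound}\label{sub:upper}

This section identifies the letters on which a sketch depends and shows that each of them matters at few levels. We begin with the letters that determine a proxy height.

\begin{lemma}\label{lem:maximizer}
Let $x$ have distinct letters, and let $W$ be a peak window with top $i$. Suppose that $j\ne i$ attains the maximum in \eqref{eq:proxy}, and let $k$ minimize $x$ on $[i,j]$. Then $\pr(j)=\pr(k)=u_j\le t$.
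\end{lemma}

\begin{proof}
Assume $i<j$. From $x_j<A\le f(s)$ we get $u_j>0$, so $i<k<j$. The letter $x_j$ is the largest letter of $W$ to the right of $k$, because a larger one would give a larger term in \eqref{eq:proxy}. The right neighbor of $W$ lies below $A-t\le x_k$.

Hence every way from $j$ to a higher letter descends at least to $x_k$, and the way to $i$ descends exactly that far. Similarly, every way from $k$ to a lower letter ascends at least to $x_j$, and the way to the right neighbor of $W$ ascends exactly that far. Now apply \eqref{eq:prom}.
\end{proof}

Call a window \emph{active} if it is contested or $f(t)>f(r)$. For $x$ with distinct letters, let $E_{r,K}(x)$ be the set of indices $e$ of at least one of the following types.
\begin{enumerate}[(E1)]
\item The letter $x_e$ belongs to a step with size in $[r,2t]$.
\item $r\le\pr(e)\le t$.
\item The index $e$ lies in an active peak window, and for some $\kappa\in\{0,K,K+1\}$ we have
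\[
f(r)=x_e+\kappa\pr(e)\le x_e+4r;
\]
or the same holds for $-x$.
\end{enumerate}

\begin{lemma}\label{lem:count}
Fix $K$, a time series $x$ with distinct letters, and an index $e$. The levels with $e\in E_{r,K}(x)$ have measure at most $9\log(2Q)$.
\end{lemma}

\begin{proof}
Types (E1) and (E2) account for measure at most $3\log(2Q)$. Type (E3) has six variants, given by the sign and by $\kappa$. It suffices to show that no variant holds at two levels $r$ and $r'$ with $r'\ge t=Qr$.

Suppose that it does, and mark the objects of level $r'$ with a prime. Then
\begin{equation}\label{eq:same}
f'(r')=x_e+\kappa\pr(e)=f(r)\le A+Kr .
\end{equation}
All letters of $W$ are at least $x_e-t\ge A'-4r'-t\ge A'-t'$. Since $e\in W\cap W'$, we get $W\subseteq W'$.

If the tops $i$ and $i'$ differ, then $i'\notin W$. The ascent from $i'$ to $i$ then exceeds $t$, so $f'(r')\ge A+Kt$. This contradicts \eqref{eq:same}. Hence $i=i'$ and $f'(r')\ge f(t)$.

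By \eqref{eq:same}, we now have $f(t)=f(r)$. As $W$ is active, it must be contested by some index $j$. This index lies in $W'$ and satisfies $u_j>t$ and $x_j=A-h_j+u_j>A-t$. Thus $f'(r')>A-t+Kt\ge A+t$, which again contradicts \eqref{eq:same}.
\end{proof}

For fixed $r$ and $K$, remove finitely many hyperplanes from $\R^m$ so that the following holds on each remaining component. The letters are distinct and the margin is positive. Each of $f(r)$, $f(2r)$, $f(t)$ has a fixed maximizer and a fixed affine formula. The truncated parameters of all window and step coins are affine, and so are the letters after clipping. We call the remaining points \emph{generic}.

\begin{lemma}\label{lem:speed}
Let $x$ be generic. Then for all sufficiently small $v\in\R^m$,
\[
\norm{\Phi_{r,K}(x+v)-\Phi_{r,K}(x)}^2\le C\sum_{e\in E_{r,K}(x)}v_e^2+C\,\mathbf 1_{\{\mu_r(x)\le r\}}\norm v^2 .
\]
\end{lemma}

\begin{proof}
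The factor $\min(r,\mu_r)$ is $2$-Lipschitz, and it is locally constant if $\mu_r(x)>r$. This accounts for the last term. It remains to bound $r^2H^2$ by the first term. By \eqref{eq:chain}, we may treat the window coins, step coins, and readings first, and the roundings conditionally on them.

\medskip\noindent
\emph{Coins and readings.} The step coins and the readings of steps vary only with letters of type (E1).

Let $s\in\{2r,t\}$. If $f(s)=f(r)$ at $x$, then this equality holds near $x$, because $f(s)-f(r)$ is affine and non-negative there. In particular, an inactive window stays blank and cut. If $f(s)>f(r)$, the maximizer $j$ for $f(s)$ has $u_j>r$. By Lemma \ref{lem:maximizer}, $f(s)$ then depends only on letters of type (E2).

In an active window, consider the maximizer $j$ for $f(r)$. If $j$ is the top, it has type (E3) with $\kappa=0$. If $u_j\ge r$, only letters of type (E2) occur. Otherwise Lemma \ref{lem:maximizer} gives
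\[
f(r)=x_j+K\pr(j)=x_k+(K+1)\pr(k),
\]
so $j$ and $k$ have type (E3).

Each proxy height involves at most two letters of its window, with coefficients of absolute value at most $4$. Each letter lies in at most two windows and two steps. Thus the coins and readings obey the required bound. So does the sum of the squared changes of $B$ over all windows that can be clipped.

\medskip\noindent
\emph{Roundings.} Fix outcomes of the coins that have positive probability. Apply Lemma \ref{lem:rounding}(a) to each strand $z$, noting that $g/3=3r$. We index the letters of $z$ by their positions in $x$. It suffices to prove two claims about the resulting sets $S$.

\medskip\noindent
\emph{Claim 1: Each window has at most two clipped letters in these sets.}

At most one letter of a peak window equals $B$. If $x_j>B$, then $u_j<2r$ by the definition of $B$, so $x>B-2r$ between $j$ and the top. Hence all letters above $B$ lie in an interval on which $B-2r<x\le B+6r$. No step of this interval is cut, and no other window acts on it. It thus lies in one strand, where its oscillation is below $2r$. It contains at most one member of $S$.

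\medskip\noindent
\emph{Claim 2: An unclipped $(3r)$-extremum $e$ of a strand has type (E2).}

Assume that $e$ is a peak, and let $J$ be its window in $z$ at threshold $3r$. We have $z_e=x_e$.

Suppose that a letter of $J$, or a finite neighbor of $J$ in $z$, is clipped by a peak window $W$ to the value $B$. Then $B\le z_e$, so $x\ge B-9r\ge A-t$ on $J$. Hence $e\in W$ and $x_e\ge B$, which means that $e$ is clipped. This is excluded. Therefore $x\le z$ on $J$ and on its finite neighbors.

At each end of $J$, the strand continues with a finite letter below $z_e-3r$ or with a pad $-\infty$. Such a pad is an original pad, or comes from a cut step, or comes from a cut valley window. Cut steps have size greater than $9r$. So in all but the last case, the next letter or pad of $x$ lies below $x_e-3r$.

We exclude the last case. In it, one end of $J$ is a $t$-valley $k$ of $x$ with $x_k\ge x_e-3r$. As $x\le x_e$ on $J$, the interval $J$ lies in the window of $k$. This window is cut only once, so the other end of $J$ falls under the earlier cases. The next letter or pad of $x$ at that end lies in the window of $k$ and is below $x_e-3r\le x_k$. This is impossible.

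Thus $e$ is a $(3r)$-peak of $x$. It is not a $t$-peak, since a top is either clipped or adjacent to a pad $+\infty$. Hence $3r<\pr(e)\le t$.
\end{proof}

We now combine all levels and slopes. For $x\in\R^m$, set
\[
\Phi(x)=\Bigl(x_1,\;x_m,\;\bigl(\Phi_{r,K}(x)-\Phi_{r,K}((0))\bigr)_{r,K}\Bigr)\in\R^2\oplus L^2\bigl(dK\,dr/r;\,\ell_2\bigr).
\]

\begin{proposition}\label{prop:upper}
The map $\Phi$ is well-defined and warping-invariant. On $\T_n$ it satisfies
\[
\norm{\Phi(x)-\Phi(y)}\le C\sqrt{\log n}\;\delta^*(x,y).
\]
\end{proposition}

\begin{proof}
Fix $v\in\R^m$, $r$, and $K$. If $x$ is generic, the segment $x^s=x+sv$, $0\le s\le1$, has only finitely many non-generic points. By Lemmas \ref{lem:continuous} and \ref{lem:speed}, the map $\Phi_{r,K}$ is Lipschitz along it. Integrating its speed and applying the Cauchy--Schwarz inequality gives
\[
\norm{\Phi_{r,K}(x+v)-\Phi_{r,K}(x)}^2\le C\int_0^1\Bigl(\sum_{e\in E_{r,K}(x^s)}v_e^2+\mathbf 1_{\{\mu_r(x^s)\le r\}}\norm v^2\Bigr)ds .
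\]
Both sides are Borel functions of $(x,r,K)$. By Fubini's theorem, for almost every $x$ the inequality holds for almost all $(r,K)$. Integrate it over $(r,K)$ and use Lemmas \ref{lem:count} and \ref{lem:margin}(c). This yields
\[
\norm{\Phi(x+v)-\Phi(x)}^2\le C\log Q\,\norm v^2 .
\]
Continuity of each $\Phi_{r,K}$ and Fatou's lemma extend the bound to every $x$. The case $x=0$ shows that $\Phi$ has finite norm. Warping-invariance follows from Lemma \ref{lem:continuous}, and it defines $\Phi$ on all of $\T_n$. Lemma \ref{lem:transfer} completes the proof.
\end{proof}

\subsection{The Lower Bound}\label{sub:lower}

A sketch forgets the ends of most long steps and the heights of most windows. This section shows that sketches at other levels recover them.

Let $x,y\in\T_n$ with $\varepsilon=\delta_\infty(x,y)>0$. Replace them by expansions of their condensed forms with common length $m\le2n$ and $\max_i|x_i-y_i|=\varepsilon$. Put
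\[
\eta=\varepsilon/500,\qquad
\Delta(r,K)=\norm{\Phi_{r,K}(x)-\Phi_{r,K}(y)},\qquad
\mathcal I=\iint\Delta(r,K)^2\,dK\,\frac{dr}r .
\]
A level is \emph{good} if $r\ge\eta/2$ and $\mu_r(x)>2001\,r$. In this case $\mu_r(x)>r+2\varepsilon$. So Lemma \ref{lem:margin}(b) applies, both margins exceed $r$, and $\Delta(r,K)=r\,H(P_x^{r,K},P_y^{r,K})$. The levels above $\eta/2$ that are not good have measure at most $1/10$.

\begin{lemma}\label{lem:steps}
Suppose that a step of $x$ has size $s>Q\eta$ and that $|x_e-y_e|\ge\eta$ at one of its ends $e$. Then $\mathcal I\ge\eta^2/32$.
\end{lemma}

\begin{proof}
The good levels with $s/2\le t<s$ have measure at least $\log2-1/10>1/2$. At these levels, $x_e$ and $y_e$ are read at the same position of (S1). Lemma \ref{lem:reading} gives $\Delta\ge\frac12\min(r,\eta)\ge\eta/4$.
\end{proof}

For a window, we need levels at which its proxy height is read with certainty and is still close to the true height. The variable slope serves to provide such levels.

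\begin{lemma}\label{lem:heights}
Let $r_0\in[\eta,2\eta]$ be good. Suppose that the heights of $x$ and $y$ in some window at level $r_0$ differ by more than $32r_0$. Then $\Delta(r_0,K)\ge\eta/2$ for all $K$, or $\mathcal I\ge\eta^2/32$.
\end{lemma}

\begin{proof}
Assume that it is a peak window. Put $t_0=Qr_0$ and $\tau=16r_0$. Fix a top of $x$ and a top of $y$ in the window. Let $T>t_0$ be the smaller of the right-hand sides of \eqref{eq:prom} for these two tops. It is finite because of the pads.

For $t_0\le t<T$, both tops remain $t$-peaks. At good levels their windows coincide, since both contain the original window. Call a pair $(r,K)$ with $t_0\le t<T$ \emph{revealing} if
\begin{enumerate}[(i)]
\item $f(r)\le A+\tau$ holds for both time series, each with its own $f$ and $A$, and
\item for at least one of them, the window is contested or $f(t)-f(r)\ge r$.
\end{enumerate}
For a revealing pair, the two values of $f(r)$ differ by more than $\tau$, and one is read with certainty in (S2). If the level is good, Lemma \ref{lem:reading} gives
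\begin{equation}\label{eq:reveal}
\Delta(r,K)\ge\tfrac12\min(r,\tau)\ge\eta/2 .
\end{equation}

Condition (ii) holds whenever $T/2\le t<T$. Indeed, an index $j$ that attains $T$ in \eqref{eq:prom} has $h_j=T\le2t$ and $u_j>T>t$. If $T<2t_0$, then $(r_0,K)$ is therefore revealing for all $K$, because $f(r_0)\le A+3r_0$. This gives the first alternative. From now on let $T\ge2t_0$.

A \emph{rival} is an index $j$ of $x$ or of $y$ with $h_j<T$, relative to the fixed top. We write all formulas for rivals in $x$. Every rival has $x_j\le A$. Its \emph{excess} is
\[
\xi_j=x_j+Ku_j-A-\tau .
\]
There are at most $2m$ rivals. For each of them, the slopes with $0<\xi_j<u_j/(4m)$ have measure at most $1/(4m)$. Fix $K$ outside all these sets. The remaining slopes have measure at least $1/2$.

A rival with positive excess satisfies $h_j=A-x_j+u_j<4u_j$, and hence
\begin{equation}\label{eq:excess}
\xi_j\ge h_j/(16m).
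\end{equation}
For such a rival put
\[
r_j=\max\bigl(h_j/Q,\;(A+\tau-x_j)/K\bigr)>4r_0 .
\]
Let $r_*$ be the least of these numbers, or $\infty$ if there are none. An index contributes more than $A+\tau$ to $f(r)$ only if its excess is positive and $r\ge r_j$. So (i) holds whenever $r<r_*$ and $t_0\le t<T$. We find an interval of such levels on which (ii) holds as well.

\medskip\noindent
\emph{Case 1: $T\le Qr_*$.} Take $T/2\le t<T$.

\medskip\noindent
In the other cases, $Qr_*<T$. Let $j$ attain $r_*$ and put $h=\max(h_j,2t_0)$.

\medskip\noindent
\emph{Case 2: $2h\le Qr_*<T$.} Take $h\le t<2h$. Then $j$ lies in the window, and $f(t)\ge A+\tau+\xi_j$. If $h=2t_0$, then $r<4r_0$ and $f(t)-f(r)>\tau-3r>r$. If $h=h_j$, then (i) and \eqref{eq:excess} give $f(t)-f(r)\ge h/(16m)\ge2h/Q>r$.

\medskip\noindent
\emph{Case 3: $Qr_*<\min(2h,T)$.} Since $Qr_*>4t_0$, we have $h=h_j>2t_0$. Moreover, $A-x_j\le Kr_*<6h/Q<h/4$, so $u_j>3h/4$. Take $h/2\le t<3h/4$. These thresholds lie between $t_0$ and $h_j\le Qr_*$, and $j$ makes the window contested.

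\medskip
In each case the revealing levels have measure at least $\log(3/2)$. The good ones among them have measure at least $1/4$. By \eqref{eq:reveal}, we get $\mathcal I\ge\frac12\cdot\frac14\cdot\eta^2/4$.
\end{proof}

\begin{proposition}\label{prop:lower}
For all $x,y\in\T_n$ we have $\norm{\Phi(x)-\Phi(y)}\ge\delta_\infty(x,y)/3000$.
\end{proposition}

\begin{proof}
Suppose that $\norm{\Phi(x)-\Phi(y)}<\eta/6$. Then $\mathcal I<\eta^2/32$. Also, the first letters of $x$ and $y$ differ by less than $\eta$, and so do the last letters. We show that $\Delta(r,K)\ge\eta/2$ for every good $r\in[\eta,2\eta]$ and every $K$. This implies $\mathcal I\ge\eta^2/8$, a contradiction.

By Lemma \ref{lem:heights}, we may assume that the two heights in each window at level $r$ differ by at most $32r$. By Lemma \ref{lem:steps}, corresponding ends of long steps differ by less than $r$.

Suppose that the two sketches have a common outcome. Then (S3) divides $x$ and $y$ into equally many strands, with equal labels at corresponding cuts. Equal window labels refer to the same window. All long steps are cut, so corresponding labels ``long'' refer to the same step. At the remaining cuts, the readings show that corresponding letters differ by less than $2r$.

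Clipping moves letters by at most $6r$. Hence corresponding strands have end letters within $\lambda=44r$ of each other. Their steps have size at most $\sigma=2g+12r=30r$. Apply Lemma \ref{lem:rounding}(c), concatenate the strands, and undo the clipping. This gives
\[
\varepsilon\le2(44+30+27)\,r+12r=214\,r\le428\,\eta<\varepsilon .
\]
So the supports are disjoint, and $\Delta(r,K)=\sqrt2\,r\ge\eta/2$.
\end{proof}

\subsection{The Euclidean Metric}\label{sub:main}

It remains to normalize the map $\Phi$.

\begin{theorem}\label{thm:main}
For every $n\ge2$ there is a Euclidean metric $d$ on $\T_n^*$ with
\[
\frac{c\,\delta^*}{\sqrt{2n\log n}}\;\le\;\frac{c\,\delta_\infty}{\sqrt{\log n}}\;\le\;d\;\le\;\delta^* .
\]
Every metric that approximates $\delta^*$ on $\T_n^*$ has distortion at least $\sqrt n$.
\end{theorem}

\begin{proof}
Put $d(x,y)=\norm{\Phi(x)-\Phi(y)}/(C\sqrt{\log n})$, with $C$ from Proposition \ref{prop:upper}. The inequalities follow from \eqref{eq:frechet} and Propositions \ref{prop:lower} and \ref{prop:upper}. Since $\delta^*$ is positive on distinct classes, $d$ is a metric. The last claim is Proposition \ref{prop:limits} with $p=2$ and $\alpha=1$.
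\end{proof}

Up to scaling, the same metric serves all exponents.

\begin{corollary}
Let $n\ge2$, $1\le p<\infty$, and $\beta=\max(1/2,1/p)$. The least distortion with which a Euclidean metric approximates $\delta_p^*$ on $\T_n^*$ lies between $n^\beta/\sqrt2$ and $Cn^\beta\sqrt{\log n}$.
\end{corollary}

\begin{proof}
The lower bound is Proposition \ref{prop:limits}. Comparing norms along a warping path gives $\delta^*\le(2n)^{\beta-1/p}\delta_p^*$. Thus $d'=(2n)^{1/p-\beta}d$ satisfies
\[
d'\le\delta_p^*\le(2n)^{1/p}\delta_\infty\le c^{-1}(2n)^\beta\sqrt{\log n}\;d' . \qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The semi-metric quotient of the dtw-space embeds into Hilbert space with distortion $O(\sqrt{n\log n})$, while the triangle inequality alone forces distortion $\sqrt n$. For the powers $(\delta^*)^\alpha$ with $0<\alpha<1$, the upper and lower bounds have the same order. The embeddings give warping-invariant positive semi-definite kernels whose induced distances are controlled by the dtw-distance from both sides.

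Three questions remain open. We do not know whether the factor $\sqrt{\log n}$ in Theorem \ref{thm:main} is necessary. The embeddings are explicit but infinite-dimensional, and we have not shown that their distances can be computed in polynomial time. Finally, the rounding uses the order of the real line, so multivariate time series require a different argument.

\end{document}
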